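# Polytopic Masks: An Exact Condition for Non-divergent Amplitude Modifiers and Its Application to Plug-and-Play Dereverberation

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability of Plug-and-Play (PnP) algorithms is usually certified through the Lipschitz constant of the denoiser. However, Lipschitz-continuous amplitude modifiers (LipsAMs) were observed to prevent divergence even when that constant was not controlled. In this paper, we determine which time-frequency masks make divergence impossible, whatever network selects them. Every amplitude modifier that does not amplify has this property, even if it is discontinuous. A set of complex or Hermitian multichannel masks has it if and only if the set lies in the convex hull of finitely many firmly nonexpansive masks. For complex masks, this means a polygon inside the disc $|m-1/2|\le 1/2$, and the disc itself fails. For dereverberation with an invertible filter, we also give an exact condition for each individual problem.

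## 1. Introduction

PnP methods place a deep neural network (DNN) inside an optimization algorithm, and the resulting feedback loop can diverge. Standard guarantees restrict the network through firm nonexpansiveness [3], a contractive residual [4], or a bounded residual combined with an increasing penalty [5].

For audio signals, Matsumoto, Uchida and Yatabe [1] studied the amplitude modifier (AM) and added output layers that make it Lipschitz continuous. In their experiment, these layers removed all divergence of a PnP algorithm based on the alternating direction method of multipliers (ADMM). Their Lipschitz bounds do not explain this: the bounds exceed 1, and the model with the best scale-invariant signal-to-noise ratio had unconstrained convolution layers. The sequel [2] characterizes Lipschitz-continuous AMs and obtains convergence by controlling the Lipschitz constant of the residual. It also shows that ordinary sigmoid masks need not be Lipschitz continuous, and points out that the iterates cannot simply be assumed bounded.

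The closest results come from other fields. Relaxed projections onto finitely many affine subspaces stay bounded in any order [6, 7], which was recently extended to polyhedra, Hilbert spaces and perturbed iterations [8–10]. Related results hold for finite sets of paracontracting matrices [11]. Weighted least-squares solutions are bounded uniformly over positive diagonal weights [12, 13], complex weights in a sector [14], and finitely generated cones of semidefinite weights [15]. Our sufficiency theorem belongs to this line of work. These results give sufficient conditions, and to our knowledge no exact condition was known for arbitrary infinite sets of switched weights.

In this paper, we give such a condition for the masks in PnP-ADMM. Our contributions are as follows: (1) we prove that polytopic masks keep the iterates bounded for every network; (2) we derive safe output layers and the existence of fixed points; (3) we prove that the polytope condition is necessary; and (4) we give the exact condition for a fixed dereverberation problem.

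**Notation:** All spaces are finite-dimensional real Euclidean spaces, with $\langle a,b\rangle=\mathrm{Re}(a^{\mathsf H}b)$ for complex vectors. The adjoint for this inner product is $(\cdot)^*$. The Euclidean and operator norms are both written $\|\cdot\|$.

## 2. Preliminary

### 2.1. Amplitude Modifiers and Masks

An AM is a mapping $\mathcal D(z)=\mathcal A(|z|)\odot\mathrm{sign}(z)$ on $\mathbb C^N$, where $\mathcal A:\mathbb R_+^N\to\mathbb R_+^N$. The two architectures of [1] are built from networks $\mathcal S$ and $\mathcal R$:

$$\text{LipsAM-SE: }\ \mathcal A(x)=(\min(\mathcal S(x),x))_+,\qquad \text{LipsAM-RE: }\ \mathcal A(x)=(x-(\mathcal R(x))_+)_+ .$$

Both multiply each bin by an input-dependent number in $[0,1]$.

More generally, let each bin take values in a Euclidean space $E$, such as $\mathbb C$ for one channel or $\mathbb C^d$ for $d$ channels. A *mask* is a real-linear map $M:E\to E$. We call it *passive* if it is firmly nonexpansive, that is,

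$$\|2M-I\|\le 1,\quad\text{or equivalently}\quad \langle Mz,z-Mz\rangle\ge0\ \text{ for all } z .$$

A complex number is passive exactly when it lies in $\mathbb D=\{m:|m-1/2|\le1/2\}$. A Hermitian matrix is passive exactly when $0\preceq M\preceq I$. A *passive polytope* is the convex hull of finitely many passive masks.

### 2.2. Plug-and-Play Algorithm

A *problem* consists of a matrix $H\in\mathbb R^{T\times T}$, possibly singular, an observation $y\in\mathbb R^T$, a weight $\lambda>0$, and a linear map $G:\mathbb R^T\to E^N$ with $G^*G=I$. A tight short-time Fourier transform (STFT) is the main example of $G$. The algorithm of [1] is

$$\begin{aligned}
x&\leftarrow (H^*H+I)^{-1}\big(H^*(u-\xi_1)+G^*(v-\xi_2)\big),\\
u&\leftarrow \big(\lambda(Hx+\xi_1)+y\big)/(1+\lambda),\\
v&\leftarrow \mathcal D(Gx+\xi_2),\\
(\xi_1,\xi_2)&\leftarrow(\xi_1+Hx-u,\ \xi_2+Gx-v).
\end{aligned}\tag{1}$$

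We use its Douglas–Rachford form [16]. The *state* is $w=(h,z)=(Hx+\xi_1,Gx+\xi_2)$, taken just after the first line. Put $p=(u,v)$ and $\rho=2p-w$. Let $P$ be the orthogonal projection onto $\{(Hx,Gx):x\in\mathbb R^T\}$, and let $U=2P-I$, which is symmetric and orthogonal.

The updated multiplier is $w-p$, and the next signal $x^+$ satisfies $(Hx^+,Gx^+)=P\rho$. Hence the next state is

$$w^+=\tfrac12(w+U\rho).\tag{2}$$

A state is fixed exactly when $p=Pw$. Every state arises from some initialization. For $\lambda=1$ we have $2u-h=y$, and the iteration reduces to

$$x^+=(H^*H+I)^{-1}\big(H^*y+G^*(2v-z)\big),\qquad z^+=Gx^++z-v.\tag{3}$$

In a *run with masks in $\mathcal M$*, we have $v_n=M_nz_n$, where $M_n\in\mathcal M$ is chosen freely for every bin and iteration. This covers every network whose masks lie in $\mathcal M$, including recurrent, randomized and adaptive ones. A run is *bounded* if all variables in (1) are bounded. For passive masks, this is equivalent to boundedness of the state.

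## 3. Proposed Condition

In this section, we establish a sufficient condition for boundedness, give architectures that satisfy it, and prove that it is necessary. We first show that Lipschitz continuity does not decide the matter.

### 3.1. Lipschitz Continuity Does Not Prevent Divergence

In both examples, $T=N=1$, $E=\mathbb C$ and $H=G=1$.

**Example 1 (Gain).** For $\varepsilon>0$, the mapping $\mathcal D(z)=(1+\varepsilon)z$ is a LipsAM. Let $y=1$ and $\lambda=(1+\varepsilon)/\varepsilon$. A fixed point would have $\xi_1=(x-1)/\lambda$, $\xi_2=-x/\lambda$ and $\xi_1+\xi_2=0$, which is impossible. An affine map with a bounded orbit has a fixed point, namely any cluster point of the averages of that orbit. Thus every run is unbounded.

**Example 2 (Phase shift).** The mapping $\mathcal D(z)=z/(2+\mathrm i|z|)$ has masks in $\mathbb D$. Its radial and tangential derivatives have modulus at most $1/2$, so it is $1/\sqrt2$-Lipschitz continuous. Let $\lambda=1$ and $y=3$. By (3), the form $z=3+\mathrm i\beta$ is preserved, and

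$$\beta^+=\beta+\frac{3|z|-2\beta}{4+|z|^2}.$$

The increment is positive, continuous, and asymptotic to $1/\beta$ as $\beta\to\infty$. Thus $\beta^{[k]}\sim\sqrt{2k}$.

So even a strict contraction with passive masks can diverge. This raises the question: *Which sets of masks make divergence impossible, whatever the network does?*

### 3.2. Polytopic Masks Never Diverge

**Assumption 3.** There are a passive polytope $\mathcal P$ and a level $c\ge0$ such that, at every iteration and in every bin $n$, at least one of the following holds:

1. $v_n=Mz_n$ for some $M\in\mathcal P$;
2. $\|z_n\|\le c$ and $\|v_n\|\le c$.

The second alternative allows weak bins to be amplified or rotated freely. No continuity is required.

We use a polyhedral Lyapunov function, a classical tool in control [17]. Invariant regions defined by direction-dependent conditions also appear in reaction network theory [18]. Here the function comes from a finite cover of the sphere, in the way that a power diagram comes from a family of balls [19].

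**Lemma 4.** *Let $\mathcal Z$ be a set of pairs $(w,w^+)$ satisfying $\|2w^+-w\|\le\|w\|+\kappa$ for a constant $\kappa\ge0$. Suppose that every sequence in $\mathcal Z$ with*

$$t_j:=\|w_j\|\to\infty,\qquad w_j/t_j\to\nu,\qquad w_j^+/t_j\to\nu\tag{4}$$

*satisfies $\langle\nu,w_j-w_j^+\rangle\ge0$ for all large $j$. Then there are a constant $\Gamma$ and a maximum $V$ of finitely many linear forms such that $\|\cdot\|\le V\le2\|\cdot\|$ and*

$$V(w^+)\le\max(V(w),\Gamma)\quad\text{for all }(w,w^+)\in\mathcal Z.$$

*Proof.* Fix a unit vector $\nu$. We claim that, for some integer $j=j(\nu)\ge2$, every pair in $\mathcal Z$ satisfies

$$\|w\|\ge j\ \text{ and }\ \langle\nu,w^+\rangle\ge(1-1/j)\|w\|\quad\Longrightarrow\quad\langle\nu,w^+\rangle\le\langle\nu,w\rangle.\tag{5}$$

Otherwise, choose a violating pair for each $j$. The vectors $w_j/t_j$ and $(2w_j^+-w_j)/t_j$ have norms at most $1+o(1)$, and their inner products with $\nu$ sum to at least $2-2/j$. Both therefore tend to $\nu$. Then (4) holds, which contradicts the hypothesis.

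The open caps $\{g:\langle\nu,g\rangle>1-1/j(\nu)\}$ cover the unit sphere. Take a finite subcover with centers $\nu_i$, and set

$$\theta_i=1-\frac1{j(\nu_i)},\qquad V(w)=\max_i\frac{\langle\nu_i,w\rangle}{\theta_i},\qquad \tau=\max_i j(\nu_i).$$

The covering property and $\theta_i\ge1/2$ give $\|w\|\le V(w)\le2\|w\|$.

If $\|w\|<\tau$, then $V(w^+)\le2\tau+\kappa=:\Gamma$. If $\|w\|\ge\tau$, let $i$ attain the maximum in $V(w^+)$. Either $V(w^+)<\|w\|\le V(w)$, or (5) applies to $\nu_i$ and gives $V(w^+)\le\langle\nu_i,w\rangle/\theta_i\le V(w)$. ∎

**Theorem 5.** *There is a constant $\Gamma$, depending only on $H$, $G$ and $\mathcal P$, such that every run satisfying Assumption 3 obeys*

$$\sup_k\|w^{[k]}\|\le\max\big(2\|w^{[0]}\|,\ \Gamma\bar c\big),\qquad \bar c=\max\big(c,\ \|y\|_\infty,\ \|y\|_\infty/\lambda\big).\tag{6}$$

*In particular, the run is bounded.*

*Proof.* Divide $w$ into $T+N$ blocks $w_b$, namely the samples $h_t$ and the bins $z_n$. Recall that $u_t=(\lambda h_t+y_t)/(1+\lambda)$. If $|h_t|>\bar c$, then $|y_t/h_t|<\min(1,\lambda)$, so $u_t/h_t\in[0,1]$. Otherwise $|u_t|\le\bar c$. Hence every block satisfies Assumption 3 at level $\bar c$, with the polytope $[0,1]$ for the samples.

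Let $\mathcal Z$ consist of all pairs (2) for which the blocks of $(w,p)$ satisfy these alternatives at level 1. This set depends only on $H$, $G$ and $\mathcal P$. Since

$$\|\rho_b\|\le\max(\|w_b\|,3),\tag{7}$$

we may take $\kappa=3\sqrt{T+N}$ in Lemma 4.

Consider a sequence satisfying (4), and put $a=U\nu$. By (2), $\rho_j/t_j\to a$ and

$$2\langle\nu,w_j-w_j^+\rangle=\sum_b\big(\langle\nu_b,w_{j,b}\rangle-\langle a_b,\rho_{j,b}\rangle\big).\tag{8}$$

By (7), $\|a_b\|\le\|\nu_b\|$ for every block. A block with $\nu_b=0$ therefore contributes zero to (8).

If $\nu_b\ne0$, then $\|w_{j,b}\|>1$ for large $j$, so the first alternative holds. Let $M_\ell$ be the vertices of the polytope of this block, and put $R_\ell=2M_\ell-I$. The contribution of the block is a convex combination of the numbers

$$\langle\nu_b-R_\ell^*a_b,\ w_{j,b}\rangle.$$

Because $\|R_\ell^*a_b\|\le\|\nu_b\|$, the vector $\nu_b-R_\ell^*a_b$ either is zero or has a positive inner product with $\nu_b$. There are finitely many $\ell$, and $w_{j,b}/t_j\to\nu_b$. Thus all these numbers are nonnegative for large $j$, and Lemma 4 applies.

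Rescaling gives $V(w^+)\le\max(V(w),\Gamma\bar c)$ along the run. For $\bar c=0$, use any positive level and let it tend to zero. Induction proves (6). The other variables are bounded because $p$ is bounded in terms of $w$ and $\bar c$. ∎

### 3.3. Architectures That Satisfy the Condition

Theorem 5 applies to the following output layers, with any network in front of them.

- **Attenuation.** LipsAM-SE, LipsAM-RE and sigmoid masks satisfy Assumption 3 with $\mathcal P=[0,1]$ and $c=0$.
- **Attenuation above a level.** The layer $\mathcal A(x)=(\min(\mathcal S(x),\max(x,c)))_+$ satisfies it as well, and can amplify weak bins.
- **Codebook masks.** One may set $v_n=\sum_\ell\pi_{n,\ell}(z)M_\ell z_n$, with softmax weights $\pi_{n,\ell}$ and finitely many passive masks $M_\ell$. Complex codebook layers were introduced for source separation in [20].

The usual time-domain PnP-ADMM is also covered when $c=0$. The maps $G^*\mathrm{diag}(M_n)G$ with $M_n\in\mathcal P$ form a passive polytope on the single bin $E=\mathbb R^T$. That algorithm is (3) with the identity as the transform, after absorbing the weight into $H$ and $y$.

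**Corollary 6.** *If $\mathcal D$ is continuous and satisfies Assumption 3 for every input, then (1) has a fixed point for every problem. If $\mathcal D$ is a firmly nonexpansive AM, then (1) converges for every problem and initialization.*

*Proof.* The continuous map $w\mapsto w^+$ preserves the nonempty compact convex set $\{V\le\Gamma\bar c\}$. Brouwer's theorem gives a fixed point.

For a nonexpansive AM, compare $z$ with the vector obtained by negating $z_n\ne0$. This gives $(\mathcal A(|z|))_n\le|z_n|$, so the first assertion applies. If $\mathcal D$ is firmly nonexpansive, then $w\mapsto U\rho$ is nonexpansive. The Krasnosel'skiĭ–Mann theorem [21, Ch. 5] states that the iterates of $(\mathrm{Id}+\Psi)/2$ converge whenever $\Psi$ is nonexpansive and has a fixed point. ∎

Boundedness cannot be improved to convergence for all LipsAMs. Take $T=N=G=\lambda=1$, $H=1/\sqrt3$ and $Hy=13/3$. For real $z$, (3) reads $z^+=(z+2\mathcal D(z)+13)/4$. LipsAM-SE with $\mathcal S(x)=5(7-x)/2$ then has the cycle $5\mapsto7\mapsto5$.

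### 3.4. Necessity of the Condition

We call a set $\mathcal M$ of masks *reciprocal* if there is an orthogonal map $O$ on $E$ such that $OM^*O^*\in\mathcal M$ for every $M\in\mathcal M$. Every set of complex numbers is reciprocal, with $O$ the complex conjugation. Every set of Hermitian matrices, and every set closed under adjoints, is reciprocal with $O=I$.

**Theorem 7.** *For a nonempty reciprocal set $\mathcal M$, the following are equivalent.*

*(a) For every problem, every run with masks in $\mathcal M$ is bounded.*

*(b) $\mathcal M$ is contained in a passive polytope.*

*If (b) fails, there is an unbounded run with $N=4$. If in addition all masks in $\mathcal M$ are passive, the recovered signal $x^{[k]}$ itself can be made unbounded.*

*Proof.* Theorem 5 shows that (b) implies (a). We prove the rest in four steps.

**Step 1: A four-bin problem.** Identify $\mathbb R^T$ with $E^3$. For $s\in E^2$, set $\lambda=1$, $y=(0,\sqrt2\,s)$, and

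$$Hx=(0,x_1,x_2),\qquad Gx=\tfrac12(x_0,x_0,x_0,x_0)+\tfrac1{\sqrt2}(x_1,x_2,-x_1,-x_2).$$

Then $G^*G=I$. At each iteration, choose $M,M'\in\mathcal M$ and use the masks $(M^*,M,M'^*,M')$. This is legitimate by reciprocity: after applying $O$ to bins 1 and 3 of $G$, all four masks lie in $\mathcal M$.

With $R=2M-I$, define the symmetric operator

$$B_M=\frac14\begin{pmatrix}I&-R\\-R^*&I\end{pmatrix}\quad\text{on }E^2 .$$

Its eigenvalues are $(1\pm\sigma)/4$, where $\sigma$ ranges over the singular values of $R$. Thus $M$ is passive exactly when $B_M\succeq0$, and in that case $B_M\preceq I/2$. Write $B=B_M$ and $B'=B_{M'}$, and let $\Sigma$ swap the two components of $E^2$.

Suppose that $z=(\mu+s,\mu-s)$ with $\mu\in E^2$, and write $2v-z=(\eta+\delta,\eta-\delta)$. The choice of masks gives

$$\Sigma(\eta+\delta)=(I-4B)(\mu+s),\qquad \Sigma(\eta-\delta)=(I-4B')(\mu-s).$$

Subtracting these equations and using (3), we obtain

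$$\Sigma\delta=(I-2B-2B')s-2(B-B')\mu,\qquad x^+=\big(\eta_1+\eta_2,\ (s+\delta)/\sqrt2\big).\tag{9}$$

Equation (3) also gives $z^+=(\mu^++s,\mu^+-s)$ with $\mu^+=(\mu+\Sigma\eta)/2$, that is,

$$\mu^+=\mu-B(\mu+s)-B'(\mu-s).\tag{10}$$

If some $M$ is not passive, take $M'=M$. Then $\mu^+=(I-2B)\mu$ diverges exponentially along an eigenvector with a negative eigenvalue.

From now on, assume that all masks are passive and that $x^{[k]}$ is bounded in every run above, for every $s$. It remains to prove (b). Let $\mathcal B=\{B_M:M\in\mathcal M\}$.

**Step 2: A compact invariant set.** Fix $s$, and let $\mathcal X$ be the set of points reachable from $\mu=0$ under (10). The maps (10) are nonexpansive, and $x^+$ is a $\sqrt2$-Lipschitz function of $\mu$. Hence, if finite mask sequences could make $x$ arbitrarily large from $\mu=0$, they could do so from every starting point. Concatenating them would give a run with unbounded $x^{[k]}$. So $x^+$ is uniformly bounded over $\mathcal X$, and by (9), so is $(B-B')\mu$.

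Let $\mathcal Y$ be the subspace of vectors $g$ for which $\langle g,\cdot\rangle$ is bounded on $\mathcal X$, and fix $B_0\in\mathcal B$. By symmetry of the operators, $\mathcal Y$ contains the range of every $B-B_0$. It is also invariant under $I-2B_0$, because $(I-2B_0)\mathcal X\subset\mathcal X$. Rewrite (10) as

$$\mu^+=(I-2B_0)\mu-(B-B_0)(\mu+s)-(B'-B_0)(\mu-s).$$

Induction gives $\mathcal X\subset\mathcal Y$, so $\mathcal X$ is bounded. Its closed convex hull $\mathcal K_s$ is compact and invariant under all the affine maps (10).

**Step 3: An angle condition.** We claim that for every $e\in E^2$ there is $C_e>0$ such that

$$\|Be\|\le C_e\langle e,Be\rangle\quad\text{for all }B\in\mathcal B.\tag{11}$$

Otherwise, there are $B_j\in\mathcal B$ with $\varepsilon_j:=\|B_je\|>j\langle e,B_je\rangle$. Since $\varepsilon_j^2\le\langle e,B_je\rangle$, we have $\varepsilon_j\to0$. Along a subsequence, $B_je/\varepsilon_j$ tends to a unit vector, which we take as $s$.

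Among the maximizers of $\langle e,\cdot\rangle$ on $\mathcal K_s$, let $\mu^\circ$ be the unique one of least norm. Invariance under (10) with $(B,B')=(B_i,B_j)$ gives

$$\langle B_ie,\mu^\circ+s\rangle+\langle B_je,\mu^\circ-s\rangle\ge0.$$

Let $i\to\infty$, divide by $\varepsilon_j$, and let $j\to\infty$. This yields $\langle s,\mu^\circ\rangle\ge1$.

Next, put $A_j=I-2B_j$ and $k_j=\lceil1/\varepsilon_j\rceil$. We have $0\preceq A_j\preceq I$, and $(1-\alpha^k)^2\le k(1-\alpha)$ for $\alpha\in[0,1]$. Therefore

$$\max_{0\le k\le k_j}\|e-A_j^ke\|^2\le2k_j\langle e,B_je\rangle\to0.\tag{12}$$

The averages $\bar\mu_j=k_j^{-1}\sum_{k=0}^{k_j-1}A_j^k\mu^\circ$ lie in $\mathcal K_s$ and have norms at most $\|\mu^\circ\|$. By (12), $\langle e,\bar\mu_j\rangle\to\langle e,\mu^\circ\rangle$. The uniqueness of $\mu^\circ$ then forces $\bar\mu_j\to\mu^\circ$. Telescoping gives

$$2k_j\langle B_je,\bar\mu_j\rangle=\langle e-A_j^{k_j}e,\ \mu^\circ\rangle.$$

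The left side tends to $2\langle s,\mu^\circ\rangle\ge2$, while the right side tends to 0 by (12). This contradiction proves (11).

**Step 4: The polytope.** For each unit vector $e$, choose $\theta_e\in(0,1)$ such that every unit vector $g$ with $\langle e,g\rangle\ge\theta_e$ satisfies $\|g-e\|\le1/C_e$. For such $g$ and every $B\in\mathcal B$, (11) gives

$$\langle e,Bg\rangle\ge\langle e,Be\rangle-\|Be\|/C_e\ge0.$$

Cover the sphere by finitely many open caps $\{g:\langle e_i,g\rangle>\theta_{e_i}\}$. Let $\mathcal C_i$ be the cone of vectors $g$ for which the index $i$ maximizes $\langle e_i,g\rangle/\theta_{e_i}$. These cones are polyhedral and cover $E^2$, and $\langle e_i,g\rangle\ge\theta_{e_i}\|g\|$ on $\mathcal C_i$. Consequently, $\mathcal M$ is contained in

$$\mathcal P=\{M:\ \langle e_i,B_Mg\rangle\ge0\ \text{ for all } i\text{ and all } g\in\mathcal C_i\}.$$

Each $\mathcal C_i$ is finitely generated and $B_M$ is affine in $M$, so $\mathcal P$ is a polyhedron.

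Let $M\in\mathcal P$, and let $g$ be an eigenvector of $B_M$. It lies in some $\mathcal C_i$, where $\langle e_i,g\rangle>0$, so its eigenvalue is nonnegative. Hence $B_M\succeq0$ and $M$ is passive. Thus $\mathcal P$ is a bounded polyhedron of passive masks, that is, a passive polytope. ∎

A section of a polytope by a subspace is again a polytope. Theorem 7 therefore has the following special cases.

- A set of real masks satisfies (a) exactly when it lies in $[0,1]$.
- A set of complex masks satisfies (a) exactly when it lies in a convex polygon contained in $\mathbb D$.
- A set of Hermitian masks satisfies (a) exactly when it lies in the convex hull of finitely many Hermitian matrices with $0\preceq M\preceq I$.

The disc $\mathbb D$ fails because it has infinitely many extreme points. So does the full set $\{0\preceq M\preceq I\}$ for $d\ge2$ channels, although it is safe for one channel.

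The unbounded runs do not require a denoiser that is told the iteration number. Append an independent fifth bin with $H=G=I$ and $y=0$. By (3), its state is halved at every iteration, whatever its mask is. Its amplitude thus reveals $k$, and a fixed, possibly discontinuous, function of the amplitudes can select the required masks.

## 4. Application to Plug-and-Play Dereverberation

Theorem 7 concerns all problems at once. For dereverberation, we can also decide boundedness for each individual problem.

### 4.1. Problem Setting

Let $E=\mathbb C$, $y\ne0$ and $\lambda>0$. We assume that $H$ is invertible, which holds for a circular convolution whose discrete frequency response has no zero.

We also assume that no spectrogram $Gx$ has exactly one nonzero bin. Since $\|Gx\|=\|x\|$, this holds whenever every row of $G$ has norm less than 1. An example is a two-sided tight STFT with $N>T$, whose rows have squared norm $T/N$.

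### 4.2. Results

**Theorem 8.** *Fix any such problem and a nonempty set $\mathcal M\subset\mathbb D$. Every run with masks in $\mathcal M$ is bounded if and only if there is $\phi<\pi/2$ such that $|\arg m|\le\phi$ for all nonzero $m\in\mathcal M$.*

*Proof.* **Sufficiency.** Let $\mathcal Z$ be the set of all transitions of this problem with masks in $\mathcal M$. The sample part of $\rho$ is $rh+2y/(1+\lambda)$, where $r=(\lambda-1)/(\lambda+1)$ and $|r|<1$. We may thus take $\kappa=2\|y\|$ in Lemma 4.

Consider a sequence satisfying (4), and let $a=U\nu=\lim\rho_j/t_j$. The sample part of $a$ is $r$ times that of $\nu$, and $|a_n|\le|\nu_n|$ in each bin. Since $\|a\|=\|\nu\|$, both sample parts vanish.

The vector $P\nu=(\nu+a)/2$ therefore has the form $(Hx,Gx)$ with $Hx=0$. It follows that $x=0$ and $a=-\nu$. Bin $n$ now contributes $2\,\mathrm{Re}(\bar\nu_n\,m_{j,n}\,z_{j,n})$ to (8), where $m_{j,n}$ is its mask. If $\nu_n\ne0$, then $\arg(\bar\nu_nz_{j,n})\to0$, so this contribution is nonnegative for large $j$. Lemma 4 gives boundedness.

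**Necessity.** Suppose that all runs are bounded but no such $\phi$ exists. Choose nonzero $m_j\in\mathcal M$ with $m_j/|m_j|\to\omega\in\{\mathrm i,-\mathrm i\}$. Since $|m|\le\cos(\arg m)$ on $\mathbb D\setminus\{0\}$, we have $m_j\to0$.

Each step is an affine nonexpansive map of $w$. By the concatenation argument in Step 2 of Theorem 7, the states reachable from 0 form a bounded set. Its closed convex hull $\mathcal K$ is compact. It is invariant under all steps with masks in the closure of $\mathcal M$, which contains 0.

Let $\Phi_0$ be the step in which all masks are zero. Solving $p=Pw$ with $v=0$ shows that its fixed points form the nonempty affine space

$$\mathcal F=\{(-y/\lambda,\ z):\ G^*z=H^*y/\lambda\}.$$

For a linear map $A$ with $\|A\|\le1$, the powers of $(I+A)/2$ converge to the orthogonal projection onto $\ker(I-A)$ [21, Ch. 5]. Hence $\Phi_0^k$ converges to the orthogonal projection onto $\mathcal F$. This projection therefore maps $\mathcal K$ into $\mathcal K_0=\mathcal K\cap\mathcal F$, which is nonempty, compact and convex. We identify each point of $\mathcal F$ with its component $z$.

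Let $Q=I-GG^*$, and let $J_n$ keep bin $n$ and erase the others. Starting from $w\in\mathcal F$, use the mask $m_j$ in bin $n$ and zero elsewhere. By (2), the result is $w+U(0,m_jJ_nz)$. The direction space of $\mathcal F$ is $\{0\}\times\ker G^*$, on which the symmetric map $U$ equals $-I$. Projecting the result onto $\mathcal F$ thus gives $z-Qm_jJ_nz$.

Repeat this operation $\lfloor t/|m_j|\rfloor$ times and let $j\to\infty$. It follows that $\mathcal K_0$ is invariant under $\exp(-tQ\omega J_n)$ for all $t\ge0$ and all $n$. These maps are isometries of $\mathcal F$, because

$$\langle g,Q\omega J_ng\rangle=\mathrm{Re}(\omega)\,|g_n|^2=0\quad\text{for }g\in\ker G^*.$$

An isometry of a compact set into itself is onto. All these maps therefore fix the center $z^\circ\in\mathcal K_0$ of the smallest ball containing $\mathcal K_0$. Differentiating at $t=0$ gives $Q\omega J_nz^\circ=0$. Thus $\omega J_nz^\circ$ is a spectrogram with at most one nonzero bin, so it vanishes. This holds for every $n$, so $z^\circ=0$, which contradicts $G^*z^\circ=H^*y/\lambda\ne0$. ∎

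The constant $\Gamma$ in Theorem 5 comes from compactness, and we do not estimate it. It cannot be uniform in $H$, since the identity mask drives $x$ to $H^{-1}y$. For a finite number of iterations, the following bound is explicit.

**Proposition 9.** *For every problem of Section 2.2 and every run with passive masks,*

$$\|w^{[k]}\|^2\le\|w^{[0]}\|^2+\frac{k\|y\|^2}{2\lambda}.$$

*Proof.* By (2), $\|w^+\|^2\le(\|w\|^2+\|\rho\|^2)/2=\|w\|^2-2\langle p,w-p\rangle$. Each bin contributes a nonnegative amount to $\langle p,w-p\rangle$. The samples contribute $\langle u,u-y\rangle/\lambda\ge-\|y\|^2/(4\lambda)$. ∎

Example 2 attains this order of growth. Theorem 5 and Proposition 9 apply to all four LipsAMs tested in [1], for all network weights and all $\lambda$. They prove the absence of divergence observed there, using only the fact that the added layers never amplify a bin.

## 5. Conclusion

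This paper determined which masks rule out divergence of PnP-ADMM. A reciprocal set of masks does so for all problems exactly when it lies in a passive polytope. Thus every attenuating AM is safe, regardless of its Lipschitz constant, while complex and multichannel masks must be mixtures from a finite passive codebook. For invertible dereverberation, passive complex masks are safe exactly when their phase shifts stay away from $90^\circ$. Future work includes estimating $\Gamma$ for practical STFTs and treating non-reciprocal sets of matrices.
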